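\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\blk}[1]{\langle #1\rangle}
\newcommand{\gob}{\mathrm{gain}_{\mathrm{ob}}}
\newcommand{\gad}{\mathrm{gain}_{\mathrm{ad}}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Robustness of Fair Binary Agreement\\
with Rational and Crash Players in Partial Synchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational player in a blockchain may profit from a fork, but it may also
profit from having its own proposal decided. With $k$ rational players and
$t$ crashes, forks can be ruled out in partial synchrony when $n>k+2t$. We
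determine how far the second incentive can be removed in this regime.

Let a player value the decision of its own proposal at $1$. We prove that the
infimum of the $\epsilon$ for which fair binary consensus has an
$\epsilon$-$(k,t)$-crash-robust protocol is exactly
\[
  \frac{t}{(n-t)\,\ceil{(n-2t)/k}}
\]
if delays and crashes are arbitrary but fixed in advance, and exactly
$t/(n-t)$ if the scheduler can react to the players. Channels are FIFO and
players have no common clock. The lower bounds allow any trusted setup and
any running time. The matching protocols use signatures and a public random
string.

Under the same assumptions, with delays and crashes fixed in advance, we
obtain two more results. The optimal bound on the bias that $k$ players can
impose on binary consensus, fair or not, is $1/\ceil{(n-2t)/k}$. For
arbitrary proposals and utilities in $[0,1]$, the optimal $\epsilon$ is
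$\Theta(k/n)$ when $t/n$ is bounded away from $0$ and $1/2$.
\end{abstract}

\section{Introduction}

The players of a blockchain have a stake in the result of consensus, and they
run it over a network whose delays nobody can predict. Ranchal-Pedrosa and
Gramoli~\cite{RG21} model this as a partially synchronous~\cite{DLS88} game
in which $t$ of the $n$ players may crash and $k$ rational players may
collude. They show that a coalition can profit from a disagreement when
$k+2t\ge n$, unless the protocol rewards betrayal. When $n>k+2t$, intersecting
quorums prevent disagreement~\cite{MNR19,Basilic}.

The players of that model do not care which value is agreed upon, and fair
consensus is left in~\cite{RG21} as future work. Players who do care have a
deviation that quorums do not prevent: they can be late. A protocol that
tolerates $t$ crashes must be ready to proceed without $t$ players, and the
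decision depends on who is left out. While $t$ players are slow, one more
player can stall the protocol, and let it resume when the slow players are
its opponents. It signs nothing false and looks like any other slow player.
It is therefore unclear whether even a single rational player can be made
much weaker than the scheduler.

\emph{How much of the scheduler's power over the decision must a consensus
protocol concede to $k$ rational players?}

\paragraph*{Our result}
Let $k,t\ge1$ and $n>k+2t$, and put $L=\ceil{(n-2t)/k}$. We consider the
\emph{adaptive} scheduler of~\cite{RG21}, which sees everything, and the
\emph{oblivious} scheduler, which fixes arbitrary delays and crashes in
advance. The second models a coalition that knows the network but does not
control it. Channels are FIFO and there is no common clock. Our protocols use
signatures and a public random string, while our lower bounds allow any
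setup.

A binary protocol is fair if, when $t$ players are absent and the rest are
timely, each remaining player is equally likely to have its way. By choosing
who is absent, the scheduler can change the probability of a decision by
$t/(n-t)$. We show that under an oblivious scheduler the best fair protocols
concede exactly a $1/L$ fraction of this amount to the coalition. Under an
adaptive scheduler they concede all of it (Corollary~\ref{cor:main}). For
$n=100$, $t=33$ and $k=1$, these gains are about $0.014$ and $0.49$. The
formula for $L$ reaches $1$ precisely at the threshold $k+2t=n$
of~\cite{RG21}.

The same fraction governs binary consensus without fairness. Suppose that
exchanging $t$ voters can change the result of a monotone anonymous voting
rule by at most $W$ in probability, and that this value is attained. The
optimal gain for that rule under an oblivious scheduler lies between
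$W/(L+1)$ and $W/L$, and equals $W/(n-2t)$ for $k=1$. If the coalition may
also act against its own preferences, as a bribed one would, the optimal bias
over all binary protocols is exactly $1/L$.

For arbitrary proposals we give a protocol in which, on every fixed schedule
and except with probability $8k(n-t)/(n-2t)^2$, nothing that a given
coalition does can get a different value decided (Theorem~\ref{thm:multi}).
This is optimal up to a constant factor when $t/n$ is bounded away from $0$
and $1/2$.

All our protocols rest on one construction, which we call a \emph{race}. In
each round a player votes for a bit as soon as the support for that bit
reaches a public random threshold. We prove that every deviation of $k$
players, with all its effects on the timing of the others, is dominated by a
shift of the thresholds by $k$. Such a shift barely changes their
distribution. The thresholds need not be secret.

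\subsection{Related work}

The closest results are synchronous. Halpern and Vila\c{c}a~\cite{HV16} prove
that fair consensus has no exact ex post Nash equilibrium if one player may
crash, and they construct an equilibrium under a prior on failures. Bei, Chen
and Zhang~\cite{BCZ12} prove a related impossibility for deterministic
protocols with at least three values. They avoid it by admitting only
deviations that never endanger consensus. Both impossibility proofs follow a
chain of failure patterns whose length grows with the running time, so they
give no bound on $\epsilon$ that is independent of the protocol. We also use
a chain of executions, but ours has at most $L+1$ steps. Clementi et
al.~\cite{CGPS17} study fair consensus by synchronous gossip. Abraham, Dolev
and Halpern~\cite{ADH19} study fair leader election without failures.

In partial synchrony, TRAP~\cite{TRAP}, pRFT~\cite{SG24}, SNARE~\cite{SNARE}
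and STAKE~\cite{STAKE} use rewards and penalties to deter forks. Work on
timing games~\cite{timing,RDG26} analyzes strategic delay in particular
leader-based designs. We are not aware of earlier tight bounds, over all
partially synchronous protocols, on the gain from steering the decision.

We borrow several ideas. Robustness is due to Abraham et al.~\cite{ADGH06}.
The observation that players can signal to an adaptive scheduler comes from
Abraham et al.~\cite{ADGH19}. Our bias is modeled on the influence of Ben-Or
and Linial~\cite{BL85}. Common random thresholds go back to
Rabin~\cite{Rab83} and are central to the protocol of Popov and
Buchanan~\cite{PB21}. Fitzi, Liu-Zhang and Loss~\cite{FLL21} extract a bit by
a random cut. The ratio $t/(n-t)$ is familiar from approximate
agreement~\cite{Fek94}, and shifting a random threshold is how the sparse
vector technique of differential privacy is analyzed~\cite{DR14}. What we add
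is a comparison of entire timed executions, which makes the shift apply to
deviations in timing.

\subsection{Roadmap}

Section~\ref{sec:model} defines the game. Section~\ref{sec:imp} proves the
lower bounds. Section~\ref{sec:race} introduces the race, which
Section~\ref{sec:binary} applies to binary consensus and
Section~\ref{sec:multi} to arbitrary proposals. Section~\ref{sec:con} lists
what remains open.

\section{Preliminaries}
\label{sec:model}

Let $N$ be the set of $n$ players. Throughout, $k,t\ge1$, $n>k+2t$, and
\[
  q=n-t,\qquad d=n-2t,\qquad L=\ceil{d/k}.
\]
A \emph{quorum} is a set of $q$ players. Two quorums share at least $d>k$
players.

We use the game of~\cite{RG21} with authenticated FIFO channels. At each time
$\tau=1,2,\dots$ the scheduler selects a player $i$ and, for every sender
$j$, a cutoff time smaller than $\tau$. Player $i$ receives the pending
messages that $j$ sent up to that cutoff. It then \emph{moves}, that is, it
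computes and sends messages. A broadcast also goes to its sender. A player
can count its own moves but does not see $\tau$. Partial synchrony means that
there is a bound $\Delta$, unknown to the protocol, such that every player
that has not crashed moves in any $\Delta$ consecutive times, and every
cutoff at time $\tau$ is at least $\tau-\Delta$.

\paragraph*{Failure model}
A coalition $K$ of at most $k$ rational players may deviate in any way. The
other players are \emph{non-deviating}, and at most $t$ of them crash. In its
last move, a crashing player reaches only the recipients that the scheduler
selects. A player that follows the protocol and never crashes is
\emph{correct}. A run is \emph{compliant} if nobody deviates.

An \emph{adaptive} scheduler has complete information. An \emph{oblivious}
scheduler, or \emph{schedule}, fixes all moves, cutoffs and crashes in
advance. It may depend on the protocol and the inputs, but not on the
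randomness or on what is sent.

\paragraph*{Cryptography}
Our protocols use signatures, treated as unforgeable, and a public random
string drawn independently of the inputs and of $K$. The coalition may know
the inputs, the scheduler and the whole string from the start, and its
members may share information instantly. The lower bounds allow any setup
that is independent of the inputs.

\paragraph*{Consensus}
Each player $i$ has an input $x_i$, which is a bit until
Section~\ref{sec:multi}. A \emph{consensus protocol} has three properties in
compliant runs, with probability $1$ under every scheduler: no two players
decide differently, every decision is the input of some player, and every
correct player decides. A run, compliant or not, has \emph{outcome} $v$ if
all correct players decide $v$ and no non-deviating player decides otherwise.

\paragraph*{Rational players}
A rational player $i$ gets utility $1$ if the outcome is $x_i$ and $0$ if it
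is the other bit. If two non-deviating players disagree, each member of the
coalition gets an arbitrarily large amount $g$. In the remaining case some
correct player never decides, and the utility is at most $0$. This combines
the preference for forks of~\cite{RG21} with the preference over values
of~\cite{HV16}.

\begin{defn}[robustness, gain and bias]
A consensus protocol $\sigma$ is \emph{$\epsilon$-$(k,t)$-crash-robust}
against a class of schedulers if, for all inputs, schedulers in the class,
nonempty coalitions $K$ and deviations of $K$, some member of $K$ increases
its expected utility by at most $\epsilon$. The least such $\epsilon$ is
denoted $\gob(\sigma)$ for oblivious schedulers and $\gad(\sigma)$ for
adaptive ones. We write $\bias(\sigma)$ for the supremum, over inputs,
schedules, coalitions, deviations and bits $b$, of the increase in the
probability of outcome $b$.
\end{defn}

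\paragraph*{Fairness and voting rules}
In a \emph{sweep} of a set $Z$ of players, each member of $Z$ moves once and
receives the pending messages that members of $Z$ sent before the sweep
began. Nothing else is delivered, so the order within a sweep is immaterial.
For a quorum $Q$, let $p(Q,x)$ be the probability of deciding $1$ in the
compliant run that consists of sweeps of $Q$, the other players having
crashed before moving. It depends only on the inputs in $Q$.

\begin{defn}[fairness and swing]
A protocol $\sigma$ is \emph{fair} if $p(Q,x)=\frac1q\sum_{i\in Q}x_i$ for
all $Q$ and $x$. The \emph{swing} $W(\sigma)$ of a protocol is the maximum of
$p(Q',x)-p(Q,x)$ over inputs $x$ and quorums with $Q\cup Q'=N$.
\end{defn}

We ask for fairness only in these runs, which strengthens the lower bound.
Our protocols are also fair in timely runs with fewer crashes.

A \emph{voting rule} assigns a probability $f(a_0,a_1)$ of deciding $1$ to
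$a_0$ zeros and $a_1$ ones, for $q\le a_0+a_1\le n$. We require $f(a,0)=0$
and $f(0,a)=1$. We also require $f$ to be \emph{monotone}:
$f(a_0',a_1')\ge f(a_0,a_1)$ whenever $a_0'\le a_0$ and $a_1'\ge a_1$. Put
$\bar f(a)=f(q-a,a)$, extended by $0$ for $a<0$ and by $1$ for $a>q$, and let
\[
  W(f)=\max_a\,\bigl(\bar f(a+t)-\bar f(a)\bigr).
\]
The maximum is attained with $0\le a\le d$. A protocol $\sigma$
\emph{implements} $f$ if $p(Q,x)=\bar f(\sum_{i\in Q}x_i)$ for all $Q$ and
$x$, and then $W(\sigma)=W(f)$. The fair protocols are those that implement
$f=a_1/(a_0+a_1)$, whose swing is $t/q$.

\section{Impossibility result}
\label{sec:imp}

We connect a run decided by one quorum to a run decided by another. In each
step, at most $k$ players of their intersection start late.

\begin{lem}
\label{lem:chain}
Let $\sigma$ be a consensus protocol, $x$ an input vector, and $Q,Q'$ quorums
with $Q\cup Q'=N$. Let $M_b$ be the set of players of $Q\cap Q'$ with input
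$b$. Then
\[
  p(Q',x)-p(Q,x)\le
  \bigl(\ceil{|M_0|/k}+\ceil{|M_1|/k}\bigr)\,\gob(\sigma).
\]
\end{lem}

\begin{proof}
Let $A=Q\setminus Q'$, $B=Q'\setminus Q$ and $\epsilon=\gob(\sigma)$. Fix
$\eta>0$. Choose $T$ so that, in each of the runs defining $p(Q,x)$ and
$p(Q',x)$, the quorum decides within $T$ sweeps with probability at least
$1-\eta$. Write $\blk Z$ for a block of $T$ sweeps of $Z$, and consider the
schedules
\begin{align*}
  H(Z)&=\blk{Q\setminus Z}\,\blk{M_1\cup B}\,\blk N\,\blk N\cdots
     &&\text{for }Z\subseteq M_1,\\
  H'(Z)&=\blk{Q'\setminus Z}\,\blk{M_0\cup A}\,\blk N\,\blk N\cdots
     &&\text{for }Z\subseteq M_0.
\end{align*}
They are partially synchronous and contain no crash. Let $P(H)$ be the
probability of deciding $1$ in the compliant run on $H$. By the choice of
$T$,
\[
  P(H(\emptyset))\le p(Q,x)+\eta,\qquad P(H'(\emptyset))\ge p(Q',x)-\eta .
\]

Let $K\subseteq M_1\setminus Z$ with $1\le|K|\le k$. On $H(Z)$, let each
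member of $K$ stay silent during the first block and store what it receives.
In the second block it starts $\sigma$ from its initial state. It hands each
stored message to $\sigma$ at the move at which $H(Z\cup K)$ would deliver
it. This is its first move of the second block if the sender is in $M_1$, and
its first move of the third block otherwise. The histories seen by $\sigma$
are then distributed exactly as in the compliant run on $H(Z\cup K)$. Every
member of $K$ has input $1$, so every member gains $P(H(Z\cup K))-P(H(Z))$,
and this is at most $\epsilon$. Splitting $M_1$ into coalitions gives
\[
  P(H(M_1))\le P(H(\emptyset))+\ceil{|M_1|/k}\,\epsilon .
\]
The members of $M_0$ prefer $0$, so the same argument gives
\[
  P(H'(M_0))\ge P(H'(\emptyset))-\ceil{|M_0|/k}\,\epsilon .
\]
The schedules $H(M_1)$ and $H'(M_0)$ differ only in the order of the blocks
$\blk{M_0\cup A}$ and $\blk{M_1\cup B}$. These involve disjoint sets of
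players, and no message passes between the two sets during them. Hence no
player can distinguish the schedules, and $P(H(M_1))=P(H'(M_0))$. Combine the
inequalities and let $\eta\to0$.
\end{proof}

\begin{thm}
\label{thm:lower}
Every binary consensus protocol $\sigma$ satisfies:
\begin{enumerate}
\item[(a)] $\gob(\sigma)\ge W(\sigma)/(L+1)$, and
  $\gob(\sigma)\ge W(\sigma)/d$ if $k=1$;
\item[(b)] $\gob(\sigma)\ge t/(qL)$ if $\sigma$ is fair;
\item[(c)] $\gad(\sigma)\ge W(\sigma)\ge 1/\ceil{q/t}$;
\item[(d)] $\bias(\sigma)\ge 1/L$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $|M_0|+|M_1|=d$, the factor in Lemma~\ref{lem:chain} is at most
$L+1$. It equals $d$ if $k=1$.

(b) Give input $1$ to $Q'$ and input $0$ to the other $t$ players. Then
$p(Q',x)-p(Q,x)=t/q$. As $M_0$ is empty, the factor is $L$.

(c) Take $x,Q,Q'$ attaining the swing, a player $i\in Q\cap Q'$, and $T,\eta$
as above. The scheduler lets $i$ move first. It then completes either
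$\blk Q$ or $\blk{Q'}$ and continues with sweeps of $N$. It chooses the block
that $i$ prefers if $i$ has sent itself one message more than $\sigma$
prescribes, and the other block otherwise. By sending this message and later
ignoring it, $i$ gains at least $W(\sigma)-2\eta$.

For the second inequality, start from a quorum whose inputs are all $0$.
Repeatedly replace $t$ of its members, including as many with input $0$ as
possible, by the $t$ outsiders, who are given input $1$. After $\ceil{q/t}$
steps all inputs in the quorum are $1$. By validity $p$ has gone from $0$ to
$1$, and each step increases it by at most $W(\sigma)$.

(d) Take quorums with $Q\cup Q'=N$. For $Z\subseteq Q\cap Q'$, use the
schedule $\blk{Q\setminus Z}\,\blk{Q'}\,\blk N\cdots$ with input $0$ on
$Q\setminus Z$ and input $1$ elsewhere. For large $T$, validity and
termination make the probability of deciding $1$ at most $\eta$ when
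$Z=\emptyset$, and at least $1-\eta$ when $Z=Q\cap Q'$. A coalition
$K\subseteq(Q\cap Q')\setminus Z$ passes from $Z$ to $Z\cup K$ by starting
late as in Lemma~\ref{lem:chain} and running $\sigma$ with input $1$. As $L$
such steps suffice, $L\cdot\bias(\sigma)\ge1-2\eta$.
\end{proof}

In particular, no consensus protocol is an exact equilibrium of this game,
for any $n$. The deviation of Lemma~\ref{lem:chain} shows the other players a
compliant run, so it leaves no proof of fraud on which to base a penalty.

\section{Closing the gap: coalitions as shifts of a threshold}
\label{sec:upper}

\subsection{The race}
\label{sec:race}

A race has rounds $r=1,2,\dots$, and a player casts at most one vote in each.
The random string provides independent thresholds $\theta_r$, uniform in
$\{1,\dots,q\}$. Put
\[
  \theta_r^1=\theta_r,\qquad \theta_r^0=q+1-\theta_r .
\]
An \emph{entry rule}, supplied by the application, tells each player when and
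how to vote in round $1$. It also defines a publicly verifiable \emph{entry
proof} for each bit, which the voter must hold.

A \emph{round-$r$ vote for $b$} consists of its sender's signature on
$(r,b)$, an entry proof for $b$, and, for every $s<r$, signatures on $(s,b)$
by $\theta_s^b$ distinct players. Ill-formed votes are discarded. When
several races are run, signatures include the name of the race. Let $a_r^b$
be the number of players from which a player has directly received their
round-$r$ vote for $b$. Let $D_r=r^2$ if $r$ is a factorial, and $D_r=0$
otherwise. At each move, a player applies the following rules to every round
$r$ for which it holds a vote.

\begin{enumerate}
\item \textbf{Vote.} Suppose that it has not voted in round $r+1$ and that
this is at least its $D_r$-th move. If $a_r^0\ge\theta_r^0$, it broadcasts a
round-$(r+1)$ vote for $0$. Otherwise, if $a_r^1\ge\theta_r^1$, it broadcasts
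one for $1$.
\item \textbf{Decide.} If it is undecided and $a_r^b\ge\theta_r^b+t+k$ for
some $b$, it decides $b$.
\end{enumerate}

The votes received contain everything needed to form the new vote. Rounds run
concurrently, and players keep voting after they decide. The waits $D_r$
serve only for termination under an adaptive scheduler.

Let $V_r^b$ be the set of players whose signature on $(r,b)$ is ever produced
in a run. Round $r$ \emph{eliminates} $b$ if $|V_r^b|<\theta_r^b$. In that
case no later round has a vote for $b$.

\begin{lem}
\label{lem:safe}
In any run, if a non-deviating player decides $b$, then an entry proof for
$b$ exists, some round eliminates a bit, and the first such round does not
eliminate $b$. In particular, non-deviating players never disagree.
\end{lem}

\begin{proof}
Suppose that the decision uses round $r$. The votes received contain an entry
proof and show that no round $s\le r$ eliminates $b$. At least $\theta_r^b+t$
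of their senders are non-deviating and never sign $(r,1-b)$. Thus
$|V_r^{1-b}|\le q-\theta_r^b<\theta_r^{1-b}$, so round $r$ eliminates $1-b$.
The first eliminating round is therefore at most $r$, and it eliminates only
$1-b$. This determines $b$ from the run.
\end{proof}

\begin{lem}
\label{lem:live}
With probability $1$ over the thresholds, in every compliant run in which all
correct players vote in round $1$, all correct players decide.
\end{lem}

\begin{proof}
Since $\theta_r^0+\theta_r^1=q+1$, any $q$ votes of round $r$ meet one of the
two thresholds. By induction, every correct player votes in every round.

Let $U_1$ be a time after all crashes and all round-$1$ votes, and let
$U_{r+1}=\max(U_r,\Delta D_r)+2\Delta$. By induction, all round-$r$ votes are
cast by time $U_r$, and
\[
  U_r\le U_1+\Delta\max_{s<r}D_s+2\Delta r .
\]
For $r=m!$ the maximum is $r^2/m^2$. If $m$ is large, then $U_r+\Delta\le r^2$
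and only correct players vote in rounds $r$ and later. A player's $D_r$-th
move occurs at time $r^2$ or later, when it has received all round-$r$ votes.
So all correct players vote for the same bit $b$ in round $r+1$, and hence in
every later round.

Every correct player thus eventually has $a_s^b\ge q$ for each $s>r$. This
makes it decide if $\theta_s^b\le q-t-k=d-k$. Since $d-k\ge1$, with
probability $1$ each of the two bits satisfies this inequality for infinitely
many $s$.
\end{proof}

We now fix a schedule and a coalition $K$. We compare runs on this schedule
in which the players outside $K$ follow the rules, possibly with different
thresholds in the two runs.

\begin{defn}
We write $X\preceq_rY$ if the following hold for every $i\notin K$ and every
time $\tau$. If $i$ has voted $0$ in round $r$ by time $\tau$ in $Y$, then it
has also done so in $X$. If $i$ has voted $1$ in round $r$ by time $\tau$ in
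$X$, then it has also done so in $Y$.
\end{defn}

A \emph{trigger} is a rule that tests two conditions $C_0$ and $C_1$ at every
move from a fixed one on. At the first such move at which some $C_b$ holds,
it votes $b$, breaking ties in a fixed way. Rule~1 is a trigger.

\begin{lem}
\label{lem:trigger}
Let round-$r$ votes be cast by a trigger with the same starting move and
tie-break in $X$ and $Y$. Suppose that, at every move of every $i\notin K$,
$C_0$ in $Y$ implies $C_0$ in $X$, and $C_1$ in $X$ implies $C_1$ in $Y$.
Then $X\preceq_rY$.
\end{lem}

\begin{proof}
Let $i$ vote $0$ at time $\tau$ in $Y$. At its earlier tests $C_1$ fails in
$Y$, hence in $X$, so $i$ does not vote $1$ before $\tau$ in $X$. At time
$\tau$, $C_0$ holds in $X$. If ties go to $1$, then $C_1$ also fails at
$\tau$ in $Y$, hence in $X$. So $i$ has voted $0$ by time $\tau$ in $X$. The
other requirement follows by exchanging the bits and the runs.
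\end{proof}

\begin{lem}
\label{lem:step}
If $X\preceq_rY$ and $\theta_r$ is larger by $k$ in $X$ than in $Y$, then
$X\preceq_{r+1}Y$.
\end{lem}

\begin{proof}
On a fixed schedule, a broadcast made earlier reaches every recipient no
later. This includes crashing senders, since only their last move loses
messages. Only the at most $k$ senders in $K$ are not covered by
$X\preceq_rY$. Hence, at every move of every $i\notin K$,
\[
  a_r^0(X)\ge a_r^0(Y)-k,\qquad a_r^1(X)\le a_r^1(Y)+k .
\]
In $X$ the threshold for $0$ is smaller by $k$ and the threshold for $1$ is
larger by $k$. So Lemma~\ref{lem:trigger} applies to round $r+1$.
\end{proof}

A \emph{reference} is the family of compliant runs $Y(\theta)$ on the fixed
schedule, for an entry rule whose round-$1$ votes and their times are fixed,
do not depend on $\theta=(\theta_1,\theta_2,\dots)$, and include a vote by
every correct player. The relation $X\preceq_1Y$ then does not depend on the
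thresholds of $Y$. We say that a run \emph{decides} $b$ if some non-deviating
player does. The next lemma is the main step.

\begin{lem}
\label{lem:shift}
Let $Y$ be a reference that decides $1$ with probability $p$. There are sets
$G_0,G_1$ of threshold sequences with
\[
  \Pr[G_0]\ge1-p-k/d,\qquad \Pr[G_1]\ge p-k/d,
\]
such that no run $X\preceq_1Y$ with thresholds in $G_0$ decides $1$, and no
run $X$ with $Y\preceq_1X$ and thresholds in $G_1$ decides $0$.
\end{lem}

\begin{proof}
In $Y(\theta)$, the bits and times of the round-$r$ votes depend only on
$\theta_1,\dots,\theta_{r-1}$, by induction on $r$. So do the sets $V_r^0$
and $V_r^1$, which are disjoint. Round $r$ eliminates neither bit exactly
when
\[
  q+1-|V_r^0|\le\theta_r\le|V_r^1| .
\]
At most $n-q=t$ values of $\theta_r$ satisfy this. Let $R$ be the first round
of $Y(\theta)$ that eliminates a bit. The event $R\ge r$ is independent of
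$\theta_r$ and has probability at most $(t/q)^{r-1}$. Therefore
\begin{equation}
\label{eq:loss}
  \Pr[\theta_r>q-k\text{ for some }r\le R]
  \le\frac kq\sum_{r\ge1}\Bigl(\frac tq\Bigr)^{r-1}=\frac kd .
\end{equation}

Let $\mathcal P$ be the set of finite sequences $(\theta_1,\dots,\theta_r)$
for which $R=r$, round $r$ eliminates $1$, and all entries are at most $q-k$.
No member of $\mathcal P$ is a prefix of another. By Lemmas~\ref{lem:safe}
and~\ref{lem:live} and by~\eqref{eq:loss}, $\theta$ extends a member of
$\mathcal P$ with probability at least $1-p-k/d$. Let $G_0$ consist of all
extensions of the sequences $(\theta_1+k,\dots,\theta_r+k)$ with
$(\theta_1,\dots,\theta_r)\in\mathcal P$. The shifted sequences are distinct,
none is a prefix of another, and each has the same probability $q^{-r}$ as
its original. Hence $\Pr[G_0]\ge1-p-k/d$.

Let $X\preceq_1Y$ have thresholds extending
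$(\theta_1+k,\dots,\theta_r+k)$, and compare it with $Y(\theta)$ for any
$\theta$ extending the original sequence. Lemma~\ref{lem:step} gives
$X\preceq_sY(\theta)$ for all $s\le r$. Consequently
\begin{align*}
  |V_r^1(X)|&\le|V_r^1(Y)|+k<\theta_r^1+k,\\
  |V_s^0(X)|&\ge|V_s^0(Y)|-k\ge\theta_s^0-k\qquad\text{for }s<r.
\end{align*}
The right-hand sides are the thresholds of $X$. So in $X$ round $r$
eliminates $1$, and no earlier round eliminates $0$. The first eliminating
round of $X$ thus eliminates $1$, and by Lemma~\ref{lem:safe} the run $X$
does not decide $1$.

For $G_1$, exchange the bits and subtract $k$ from the thresholds, applying
Lemma~\ref{lem:step} with the roles of the runs reversed.
\end{proof}

The proof also gives $\E[R]\le q/d$. Each round after $R$ lets all correct
players decide with probability at least $(d-k)/q$. A compliant race on a
fixed schedule therefore needs at most $2q/(d-k)$ rounds in expectation.

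\subsection{From races to binary consensus}
\label{sec:binary}

One race yields the fraction $k/d$. To reach $1/L$ when $k$ does not divide
$d$, we run several. For an integer $h\ge0$, an \emph{$h$-panel} consists of
$\nu=h(L-1)+1$ races with the same entry rule and independent thresholds. The
random string also provides $J$, uniform in $\{0,\dots,L-1\}$. Once a player
has decided in all the races, it decides $1$ if more than $Jh$ of them
decided $1$, and $0$ otherwise. If all races decide $b$, so does the panel,
and a $0$-panel is a single race. Put
\[
  \beta_0=\frac kd,\qquad
  \beta_h=\frac1L+\frac{4d^2}{h}\quad\text{for }h\ge2d .
\]

\begin{lem}
\label{lem:panel}
Let $h=0$ or $h\ge2d$. Fix a schedule on which the compliant races of an
$h$-panel form a reference $Y$. If a deviation always satisfies
$X\preceq_1Y$ in every race, then it increases the probability of outcome $1$
by at most $\beta_h$. The same holds for outcome $0$ if always $Y\preceq_1X$.
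\end{lem}

\begin{proof}
For $h=0$ this is Lemma~\ref{lem:shift}. Let $h\ge2d$ and
$\psi(y)=\Pr[y>Jh]$. The function $\psi$ is nondecreasing and satisfies
$\psi(y+h)\le\psi(y)+1/L$.

In the compliant run, the number $S$ of races that decide $1$ is binomial
with parameters $\nu$ and $p$, and the panel decides $1$ with probability
$\E[\psi(S)]$. Under the deviation, only races with thresholds outside $G_0$
can decide $1$. The number $S'$ of such races is independent of $J$, and is
binomial with success probability at most $p+k/d$. So outcome $1$ has
probability at most $\E[\psi(S')]$. We can couple the two distributions so
that $S'\le S+F$, where $F$ is binomial with parameters $\nu$ and $k/d$. Then
\[
  \E[\psi(S')]\le\E[\psi(S)]+1/L+\Pr[F>h].
\]
Since $(L-1)k\le d-1$, we have $\E[F]\le h-h/d+1\le h-h/(2d)$. The variance
of $F$ is at most $h$, so Chebyshev's inequality gives $\Pr[F>h]\le4d^2/h$.

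The panel decides $0$ exactly when more than $(L-1-J)h$ races decide $0$. As
$L-1-J$ is distributed like $J$, the second claim follows in the same way
from $G_1$.
\end{proof}

\paragraph*{The protocol $\sigma_{f,h}$}
Let $f$ be a voting rule and $D\ge1$ any waiting time. For $a_0+a_1\le n$,
define
\[
  f^-(a_0,a_1)=f\bigl(\max(a_0,q-a_1),\,a_1\bigr),\qquad
  f^+(a_0,a_1)=f\bigl(a_0,\,\max(a_1,q-a_0)\bigr).
\]
These fill an incomplete quorum with zeros and with ones, respectively. Both
are monotone, both equal $f$ when $a_0+a_1\ge q$, and
\begin{equation}
\label{eq:fill}
  f^-(a_0,a_1)\le\bar f(a_1),\qquad f^+(a_0,a_1)\ge\bar f(q-a_0).
\end{equation}
The random string provides $z$, uniform in $(0,1]$. At its first move, each
player broadcasts its input as a signed \emph{proposal}. A player counts only
the first proposal that each sender makes to it, and $a_b$ is the number of
counted proposals for $b$. The players run an $h$-panel. Its entry rule is
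the trigger that starts at the $D$-th move and tests
\[
  C_0:\ z>f^+(a_0,a_1),\qquad C_1:\ z\le f^-(a_0,a_1).
\]
An entry proof for $b$ consists of signed proposals for $b$ by $a$ distinct
players, where $z\le\bar f(a)$ if $b=1$, and $z>\bar f(q-a)$ if $b=0$.
By~\eqref{eq:fill} a voter holds such a proof, and every proof has $a\ge1$.

\begin{thm}
\label{thm:upper}
Assume signatures and a public random string, and let $h=0$ or $h\ge2d$. Then
$\sigma_{f,h}$ is a consensus protocol that implements $f$, no coalition of
at most $k$ players can cause a disagreement, and
\[
  \gob(\sigma_{f,h})\le\beta_h\,W(f),\qquad \gad(\sigma_{f,h})\le W(f).
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:safe} gives agreement in every run, and it gives validity
because entry proofs are nonempty. In a compliant run every correct player
eventually counts $q$ proposals, and then $C_0$ or $C_1$ holds. So
Lemma~\ref{lem:live} gives termination. If only a quorum with $a$ ones moves,
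an entry proof for $1$ requires $z\le\bar f(a)$, and one for $0$ requires
$z>\bar f(a)$. Hence the protocol implements $f$.

Consider a deviation of $K$. As there is no disagreement, a member gains at
most the increase in the probability that its input is the outcome. The
probabilities of the two outcomes sum to $1$ in compliant runs, so they
cannot both increase. Thus, if $K$ contains both inputs, some member gains
nothing.

Suppose that all members of $K$ have input $1$, and let $a$ be the number of
ones among all $n$ inputs. If $z>\bar f(a)$, no entry proof for $1$ exists,
even under the deviation. If $z\le\bar f(a-t)$, a compliant run has no entry
proof for $0$, because $q-(n-a)=a-t$, and so it already decides $1$. The
coalition can therefore gain only if
\[
  \bar f(a-t)<z\le\bar f(a),
\]
which has probability at most $W(f)$. This gives the bound for adaptive
schedulers.

Now fix a schedule and such a $z$. The compliant races form a reference $Y$.
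In $Y$, each member of $K$ proposes $1$ at the earliest possible time. The
proposals of the other players arrive at the same times in all runs. So in
every run $X$ of the deviation, at every move of a player outside $K$,
\[
  a_1(X)\le a_1(Y),\qquad a_0(X)\ge a_0(Y).
\]
Since $f^-$ and $f^+$ are monotone, Lemma~\ref{lem:trigger} gives
$X\preceq_1Y$. By Lemma~\ref{lem:panel}, the gain conditioned on $z$ is at
most $\beta_h$. Averaging over $z$ gives $\beta_hW(f)$.

If all members have input $0$, they can gain only on the same interval of
$z$, and the same argument gives $Y\preceq_1X$.
\end{proof}

The waiting time $D$ extends fairness beyond quorums. Suppose that a schedule
has only initial crashes, and that each remaining player receives all their
proposals by its $D$-th move. In a compliant run all round-$1$ votes are then
equal, and $1$ is decided with probability $f(a_0,a_1)$, where $a_0$ and
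$a_1$ count the inputs of all remaining players.

\begin{cor}
\label{cor:main}
Let $k,t\ge1$ and $n>k+2t$, and assume signatures and a public random string.
\begin{enumerate}
\item[(a)] Over fair binary consensus protocols,
\[
  \inf\gob=\frac{t}{(n-t)\,\ceil{(n-2t)/k}},\qquad
  \inf\gad=\frac{t}{n-t}.
\]
\item[(b)] Over protocols that implement a voting rule of swing $W$, we have
$\inf\gad=W$ and $W/(L+1)\le\inf\gob\le W/L$. If $k=1$, then
$\inf\gob=W/(n-2t)$.
\item[(c)] Over all binary consensus protocols, the bounds of (b) hold with
$W=1/\ceil{(n-t)/t}$.
\item[(d)] Over all binary consensus protocols,
$\inf\bias=1/\ceil{(n-2t)/k}$.
\end{enumerate}
If $k$ divides $n-2t$, a single race attains the infima in (a) and (d).
\end{cor}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For (a) and (b), let
$h\to\infty$ in Theorem~\ref{thm:upper}. For (c), do the same with the rule
\[
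  f(a_0,a_1)=\Bigl\lceil\frac{q\,a_1}{t\,(a_0+a_1)}\Bigr\rceil
             \Big/\ceil{q/t},
\]
whose swing is $1/\ceil{q/t}$. For (d), run an $h$-panel in which each player
votes for its input at its first move, with a signed proposal as entry proof.
This is a consensus protocol by Lemmas~\ref{lem:safe} and~\ref{lem:live}. No
deviation affects the round-$1$ votes outside $K$, so Lemma~\ref{lem:panel}
bounds the bias by $\beta_h$. Finally, $\beta_0=1/L$ if $k$ divides $d$.
\end{proof}

\subsection{From binary to multivalued consensus}
\label{sec:multi}

Inputs now come from any set of at least two values. Each rational player has
an arbitrary utility in $[0,1]$ for each outcome. The utilities of
disagreement and non-termination are as before.

We hold one race for each of a sequence of random candidates. Starting a race
when the previous one ends would let the coalition choose its starting time.
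We therefore start every race from the proposals and a count of local moves.

\paragraph*{The protocol $\mu$}
At its first move, each player broadcasts its signed proposal. For each
$s\ge1$, the random string provides independently a candidate $c_s$ uniform
in $N$, a number $m_s$ uniform in $\{t+1,\dots,q\}$, and the thresholds of
race $s$. The entry rule of race $s$ is the trigger that starts at the
$(D+s)$-th move, breaks ties in favor of $1$, and tests the following
conditions on directly received proposals:
\begin{itemize}
\item $C_1$: the player has a proposal from $c_s$;
\item $C_0$: the player has proposals from at least $m_s$ players.
\end{itemize}
An entry proof for $1$ is a proposal signed by $c_s$, and $0$ needs no proof.
Suppose that a player has decided $0$ in races $1,\dots,s-1$ and $1$ in race
$s$. It then takes a proposal of $c_s$ from the votes of race $s$ and
broadcasts a single \emph{echo} of its value. A player decides $v$ on
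receiving echoes of $v$ from $q$ players.

\begin{thm}
\label{thm:multi}
Assume signatures and a public random string. Then $\mu$ is a consensus
protocol in which no coalition of at most $k$ players can cause a
disagreement. Moreover, fix the inputs, a schedule and such a coalition. With
probability at least $1-8kq/d^2$ over the string, no behavior of the
coalition makes a non-deviating player decide a value other than that of the
compliant run. Hence, under an oblivious scheduler, every member gains at
most $8kq/d^2$.
\end{thm}

\begin{proof}
\emph{Consensus.} Two quorums share a non-deviating player, who echoes only
one value, and that value was proposed. This gives agreement and validity. In
a compliant run all races terminate, by Lemma~\ref{lem:live} and $m_s\le q$.
If $s\ge2\Delta$ and $c_s$ is correct, then all round-$1$ votes of race $s$
are $1$. With probability $1$ every player is a candidate infinitely often,
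so some race decides $1$. All correct players then echo the proposal of the
candidate of the first such race, and decide.

\emph{Few races are needed.} Fix the schedule and consider one compliant
race, with candidate $c$ and number $m$. The schedule determines the order in
which each player receives the proposals, with ties ordered arbitrarily. A
player votes $0$ in round $1$ only if it receives at least $m$ proposals and
that of $c$ is not among the first $m$. Over the choice of $c$, this has
probability at most $(n-m)/n$. So $\E\bigl[|V_1^0|\bigm|m\bigr]\le n-m$. By
Lemma~\ref{lem:safe}, deciding $0$ requires $\theta_1^0\le|V_1^0|$. Given
$m$, the race therefore decides $1$ with probability at least
$1-(n-m)/q=(m-t)/q$. The average over $m$ is at least $d/(2q)$. The compliant
races are independent, so the index $s^*$ of the first one that decides $1$
satisfies $\E[s^*]\le2q/d$.

\emph{Each race is hard to change.} Fix a race and a candidate $c\notin K$.
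Let $Y_m$ be the reference with number $m$, and let $p_m$ be its probability
of deciding $1$. Put $p_m=1$ for $m>q$. Let $X$ be any run of the race with
number $m$. The proposal of $c$ arrives at the same times in $X$ as in the
references. At each move, a player outside $K$ has no more proposals in $X$
than in the references, and at most $k$ fewer. Lemma~\ref{lem:trigger} gives
\[
  Y_m\preceq_1X,\qquad\text{and}\qquad
  X\preceq_1Y_{m+k}\ \text{ if }m+k\le q .
\]
By Lemma~\ref{lem:shift}, there is a set of threshold sequences of
probability at least $p_m-k/d$ on which no such $X$ decides $0$. There is
another, of probability at least $1-p_{m+k}-k/d$, on which no such $X$
decides $1$; if $m+k>q$ we take it to be empty. The compliant run is itself
such an $X$, and it decides with probability $1$. So, up to a null set, the
two sets are disjoint, and on each of them no $X$ decides differently from
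the compliant run.

Call the race \emph{settled} if $c\notin K$ and its thresholds lie in one of
these two sets. Given $c\notin K$ and $m$, it is unsettled with probability
at most $p_{m+k}-p_m+2k/d$. The differences telescope:
\[
  \frac1d\sum_{m=t+1}^{q}(p_{m+k}-p_m)
  \le\frac1d\sum_{m=q+1}^{q+k}p_m=\frac kd .
\]
Since $\Pr[c\in K]\le k/n\le k/d$, a race is unsettled with probability at
most $4k/d$.

\emph{Conclusion.} Whether race $s$ is settled depends only on its own
randomness, while the event $s^*\ge s$ depends only on that of earlier races.
So some race $s\le s^*$ is unsettled with probability at most
\[
  \sum_{s\ge1}\Pr[s^*\ge s]\cdot\frac{4k}{d}\le\frac{8kq}{d^2}.
\]
Otherwise, whatever the coalition does, no race before $s^*$ decides $1$ and
race $s^*$ does not decide $0$. Also $c_{s^*}\notin K$, so this candidate
signs only its input. That input is then the only value that non-deviating
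players can echo, and hence the only one that they can decide.
\end{proof}

On the timely schedules described after Theorem~\ref{thm:upper}, a compliant
race decides $1$ exactly when its candidate has not crashed. So $\mu$ decides
the proposal of a uniformly random remaining player.

\begin{cor}
Fix $\gamma>0$, and let $\gamma n\le t\le(1/2-\gamma)n$ and $1\le k<n-2t$.
Assume signatures and a public random string. The infimum of the $\epsilon$
for which some multivalued consensus protocol is
$\epsilon$-$(k,t)$-crash-robust against oblivious schedulers, for all
utilities as above, lies between $\gamma k/(3n)$ and $2k/(\gamma^2n)$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:multi} with $d\ge2\gamma n$. For the
lower bound, restrict the protocol to two inputs and apply
Theorem~\ref{thm:lower}(a) and~(c), using $L+1\le3n/k$ and
$\ceil{q/t}\le n/t\le1/\gamma$.
\end{proof}

\section{Conclusion \& Future Work}
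\label{sec:con}

The overlap $n-2t$ of two quorums determines whether a coalition can fork. We
have shown that it also determines how far a smaller coalition can steer the
decision. For fair binary consensus under an oblivious scheduler, with
signatures and a public random string, the optimal gain is a
$1/\ceil{(n-2t)/k}$ fraction of the scheduler's power $t/(n-t)$.

Three questions remain open. Our multivalued bounds match only up to a
constant factor, and only when $t/n$ is bounded away from $0$ and $1/2$. We
have not shown that the same constants are achievable when the players must
generate the random string themselves. Finally, deviating players can block
the termination of our protocols. Rational players have no reason to do so,
but the optimal gain in the presence of Byzantine players is unknown.

\end{document}
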